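\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Optimal complexity of forward mode automatic differentiation for optimization: how many tangents replace a gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward mode automatic differentiation (AD) needs no tape, but a sweep with $q$ tangents returns only $q$ of the $d$ components of a gradient. The resulting slowdown is commonly put at $d/q$. We determine its true size on convex quadratics, for every $q$ and every sequence of upper bounds on the Hessian eigenvalues. Let $\sigma_i^2$ be the $i$th bound divided by the larger of the target accuracy and the strong convexity constant, and let $p_i=\min\{i,\sigma_i,\sigma_i^2\}$. We prove that the minimax number of sweeps is
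\[
\max_i p_i+\frac1q\sum_i p_i
\]
up to logarithmic factors, with no explicit dependence on $d$. The first term is the complexity with exact gradients, that of conjugate gradients. A gradient is therefore worth $\sum_ip_i/\max_ip_i$ tangents: with that many, forward mode keeps pace with backpropagation sweep for sweep, and with substantially fewer no algorithm does. This number is of order $d$ for flat spectra, can be as small as $\sqrt d$ for strongly convex problems, and is independent of $d$ when the eigenvalue bounds are summable. The upper bound combines deflation from a fixed random seed matrix with momentum of fractional order. The lower bound covers all adaptive randomized algorithms and loses only an absolute constant.
\end{abstract}

\section{Introduction}
In many optimization problems of scientific computing, one evaluation of the objective is a long simulation. The cost of solving such a problem is set by how many times the simulation and its derivatives must be run.

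Automatic differentiation (AD) offers two ways to obtain the derivatives \cite{GW}. The reverse mode yields the whole gradient, but must store or recompute the trajectory. The forward mode carries $q$ tangent vectors along with the simulation and keeps no history, but yields only $q$ directional derivatives. Following Baydin et al.\ \cite{Baydin}, Shukla and Shin \cite{SS} study optimization with the randomized forward mode gradient (RFG) $\langle\nabla f(x),z\rangle z$. On quadratics in $d$ variables, their rate for the best distribution of $z$ is $d$ times slower than that of gradient descent. They attribute this factor to an information count, one number per sweep against $d$. They also propose large inverse problems, whose trajectories cannot be stored, as the natural application.

For such problems a factor $d$ would be prohibitive. Their Hessians, however, typically have rapidly decaying eigenvalues. Decay is known to help random directions \cite{Yue}, but it also helps conjugate gradients (CG) \cite{AL}. To learn what is really lost by giving up the reverse mode, one has to compare the best forward mode algorithm with the best gradient algorithm under the same spectral information.

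The present work carries out this comparison. To each sequence of eigenvalue bounds we attach a profile $p_1,\dots,p_d$, with maximum $K$ and sum $P$. Theorem~\ref{thm:main} shows that, up to logarithmic factors,
\[
K+P/q
\]
sweeps with $q$ tangents are necessary and sufficient. Thus the complexity of the reverse mode is the maximum of the profile, the complexity of the forward mode with one tangent is its sum, and the two modes need the same number of sweeps once $q$ reaches $P/K$. The information count is accurate when the profile is flat. Otherwise it can overstate the penalty by an unbounded factor. For exponentially decaying eigenvalues, for example, $O(\log(1/\epsilon))$ tangents replace a gradient at accuracy $\epsilon$, whatever the dimension.

The difficulty in the upper bound is to reach $K$ rounds and $P$ directional derivatives at once. CG removes large eigenvalues by resolving their eigenvectors, and a single eigenvector has $d$ entries, which may exceed our whole budget. We show that it is enough to resolve the eigenvectors of a random compression of the Hessian. These may be almost orthogonal to the true ones, yet minimizing along them removes the same curvature. The remaining eigenvalues can span many scales, and we treat them with a momentum of fractional order that damps each mode in proportion to its own frequency.

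\textbf{Related work.}
Nesterov and Spokoiny \cite{NS} reach the accelerated rate at the price of a factor $d$; see \cite{OPT} for acceleration with several tangents. For one tangent and eigenvalues $\lambda_i\ge\mu$, Yue, Yang, Fang, and Lin \cite{Yue} state the bound $\widetilde O(\sum_i\sqrt{\lambda_i/\mu})$. That sum is at least $P$, and unlike $P$ it diverges when a single eigenvalue does. We do not use their result.

The closest lower bound is due to Dorn et al.\ \cite{Dorn}, who prove that $\Omega(d\min\{d,\sqrt\kappa\})$ function values are needed at condition number $\kappa$. Applied to the leading $i$ coordinates, it gives $\Omega(ip_i)$ whenever $\sigma_i$ is large. Like them, we condition a matrix density on an affine slice and use a trace identity there. Our version adds up over blocks of different sizes, which gives the full sum $P$ without a loss of $\log d$. Nearly singular random matrices were used for gradient lower bounds in \cite{BHSW}.

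Both parts of the algorithm have precedents. Deflation goes back to Nicolaides \cite{Nic}, and we use the randomized subspace iteration of \cite{HMT}. The ability of random subspaces to remove large eigenvalues underlies recent linear solvers \cite{DLNR,DMY}, which have access to the matrix itself. Momentum of fractional order was introduced for stochastic gradient descent by Yarotsky \cite{Yar}, who derived asymptotic rates for power law spectra at a fixed order below two. We need a nonasymptotic bound for arbitrary spectra as the order tends to two. We know of no published result that determines the forward mode complexity under general eigenvalue bounds.

Section~\ref{sec:prelim} defines the model and states the main theorem. Section~\ref{sec:method} presents the algorithm, and section~\ref{sec:analysis} proves the two bounds. Section~\ref{sec:examples} evaluates them on typical spectra. The longer proofs are in the appendices.

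\section{Preliminaries on sweeps and spectral profiles}\label{sec:prelim}
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Numbered constants are absolute and fixed. Eigenvalues $\lambda_i(H)$ are in decreasing order and are taken to be zero for $i>d$.

\subsection{Forward sweeps}
A \emph{sweep of width $q$} takes a point $x\in\R^d$ and a seed matrix $V\in\R^{d\times q}$, and returns $f(x)$ and $V^\top\nabla f(x)$. Forward mode AD performs it at the cost of $O(q)$ evaluations of $f$ \cite{GW}. A reverse sweep gives the same information as a sweep of width $d$. A sweep of width $m$ can be replaced by $\lceil m/q\rceil$ sweeps of width $q$.

An algorithm chooses its sweeps and its output as measurable functions of the earlier answers and of independent randomness. Arithmetic is exact, and only sweeps are counted.

\subsection{The profile and the main theorem}
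Fix $\infty\ge\Lambda_1\ge\dots\ge\Lambda_d\ge\mu\ge0$. Let $\mathcal Q(\Lambda,\mu)$ be the class of quadratics
\[
f(x)=\tfrac12x^\top Hx-b^\top x+f(0),\qquad \mu\le\lambda_i(H)\le\Lambda_i\quad(1\le i\le d),
\]
that are bounded below. The eigenvectors of $H$ are unknown. A point $\hat x\in\R^d$ is an \emph{$\epsilon$-solution} if
\[
f(\hat x)\le\min_{\|x\|\le1}f(x)+\epsilon .
\]
This is the usual criterion when a minimizer lies in the unit ball. It also makes sense for ill-posed problems with noisy data, where none does. Let $N_q(\epsilon)$ be the least number of sweeps of width $q$ with which some algorithm finds an $\epsilon$-solution with probability at least $2/3$ for every $f\in\mathcal Q(\Lambda,\mu)$.

\begin{definition}
The \emph{profile} of $\Lambda$ at level $\nu>0$ is
\[
p_i=\min\{i,\sigma_i,\sigma_i^2\},\qquad \sigma_i=\sqrt{\Lambda_i/\nu}.
\]
We write $K=\max_ip_i$ and $P=\sum_ip_i$.
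\end{definition}

Dividing the level by $a\ge1$ multiplies each $p_i$ by at most $a$. If $p_j=K$, then $j\ge K$ and $p_i\ge\min\{i,K\}$ for $i\le j$. Hence
\begin{equation}\label{eq:KP}
K^2/2\le P\le dK .
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le\Lambda_1$, and take the profile at level $\nu=\max\{\epsilon,\mu\}$. For every $q\ge1$,
\[
c\Big(K+\frac Pq\Big)\le N_q(\epsilon)\le C\Big(K+\frac Pq\Big)\log^2(2P)\,\log\frac{2\nu}{\epsilon}.
\]
\end{theorem}

Here $p_1=1$, so $1\le K\le P$. The last factor is a constant unless $\epsilon<\mu$. At $q=d$ the bound is of order $K$ by \eqref{eq:KP}. This agrees with the classical estimate for CG, which spends one iteration on each of the $k$ largest eigenvalues and about $\sigma_{k+1}$ on the rest \cite{AL}. At $q=1$ the theorem also gives the complexity of minimization from function values, since central differences are exact on quadratics.

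\section{A deflated RFG method with fractional momentum}\label{sec:method}
Fix integers $m\ge k\ge2$.

\subsection{Deflation from a fixed seed matrix}
Draw $V\in\R^{d\times2m}$ with independent $\mathcal N(0,1/(2m))$ entries and an independent standard Gaussian $\Omega\in\R^{2m\times2k}$. Set
\begin{equation}\label{eq:W}
W=V(V^\top HV)^j\Omega,\qquad j=\lceil\log 2m\rceil .
\end{equation}
Since $V^\top HVw=V^\top\nabla f(Vw)-V^\top\nabla f(0)$, both $W$ and $W^\top HW$ are obtained from $2k(j+1)+1$ sweeps with the seed matrix $V$. After that, one sweep of width $2k$ evaluates
\[
\mathcal M(x)=x-W(W^\top HW)^\dagger W^\top\nabla f(x),
\]
a minimizer of $f$ on $x+\operatorname{range}W$.

Let $x^*$ minimize $f$, and let $\Pi$ be the orthogonal projector onto the range of $H^{1/2}W$. Then $H^{1/2}(\mathcal M(x)-x^*)=(I-\Pi)H^{1/2}(x-x^*)$. Consequently the quadratic $\tilde f=f\circ\mathcal M$ satisfies
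\begin{equation}\label{eq:deflated}
\tilde f\le f,\qquad \nabla\tilde f(x)=\nabla f(\mathcal M(x)),\qquad
\widetilde H:=\nabla^2\tilde f=H^{1/2}(I-\Pi)H^{1/2}\preceq H .
\end{equation}
So a sweep for $\tilde f$ costs one additional sweep of width $2k$.

\begin{proposition}\label{prop:deflate}
With probability at least $0.97$,
\[
\|\widetilde H\|\le C_0\Big(\lambda_{k+1}(H)+\frac1m\sum_{i>k}\lambda_i(H)\Big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:deflate}.
\end{proof}

\subsection{RFG with fractional momentum}
For a real $n\ge e^4$, define
\begin{equation}\label{eq:weights}
\beta=2-\frac2{\log n},\qquad \rho=\Big(1-\frac1n\Big)^2,\qquad
\sum_{t\ge1}a_t\zeta^t=\frac{\rho\zeta}{(1-\rho\zeta)^\beta}.
\end{equation}
Given an objective $\phi$, a number $L>0$, and a batch size $Q$, consider
\begin{equation}\label{eq:iter}
x_t=x_0-\frac1L\sum_{s<t}a_{t-s}\,g_s,\qquad
g_s=\frac1Q\sum_{l=1}^Q\langle\nabla\phi(x_s),z_{s,l}\rangle z_{s,l}.
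\end{equation}
The vectors $z_{s,l}$ are independent and uniform on $\{\pm1\}^d$, the Bernoulli choice of \cite{SS}. With $\rho=1$, the order $\beta=1$ would give gradient descent and $\beta=2$ the heavy ball method without friction. The choice \eqref{eq:weights} lies just short of the latter.

\begin{proposition}\label{prop:momentum}
Let $\phi$ be a convex quadratic with Hessian $G$, $\|G\|\le L$. Put $s_i=n\sqrt{\lambda_i(G)/L}$ and suppose that $\sum_i\min\{s_i,s_i^2\}\le2mn$. Let $Q=\lceil C_1m\log n\rceil$ and $t=\lceil C_1n\log n\rceil$. Then the inequality
\[
\phi(x_t)\le\min_x\Big\{\phi(x)+\frac{16L}{n^2}\|x-x_0\|^2\Big\}
\]
holds in expectation, and also with probability at least $0.9$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:momentum}.
\end{proof}

Algorithm~\ref{alg} applies \eqref{eq:iter} to $\tilde f$. In it, $C_2=\max\{e^4,\sqrt{2C_0}\}$.

\begin{algorithm}[ht]
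\caption{Deflated RFG with fractional momentum}\label{alg}
\begin{algorithmic}
\Require objective $f$, initial point $x_0$, level $\nu>0$, integers $m\ge k\ge2$
\State $n\gets C_2k$, \ $L\gets n^2\nu$, \ $Q\gets\lceil C_1m\log n\rceil$, \ $t_*\gets\lceil C_1n\log n\rceil$
\State compute $W$ and $W^\top HW$ from \eqref{eq:W}
\For{$t=0,\dots,t_*-1$}
\State $y\gets\mathcal M(x_t)$ \Comment{one sweep of width $2k$}
\State $g_t\gets Q^{-1}\sum_{l\le Q}\langle\nabla f(y),z_{t,l}\rangle z_{t,l}$ \Comment{one sweep of width $Q$}
\State $x_{t+1}\gets x_0-L^{-1}\sum_{s\le t}a_{t+1-s}\,g_s$
\EndFor
\State \Return $\hat x=\mathcal M(x_{t_*})$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm writes no tape. If the random vectors are regenerated when needed, it stores $O(d)$ numbers, plus $O(1)$ for each directional derivative received.
\end{remark}

\section{Complexity analysis for quadratic functions}\label{sec:analysis}

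\subsection{The upper bound}

\begin{theorem}\label{thm:alg}
Let $f$ be a convex quadratic that is bounded below. Suppose that the profile of the eigenvalues of $H$ at level $\nu$ has maximum at most $k$ and sum at most $km$. With probability at least $0.97$, the matrix $W$ is such that, for every $x_0$, the output of Algorithm~\ref{alg} satisfies
\[
f(\hat x)\le\min_x\{f(x)+16\nu\|x-x_0\|^2\}
\]
in expectation and with probability at least $0.9$, conditionally on $W$. For $q\le m$, the algorithm uses at most $C(km/q)\log^2m$ sweeps of width $q$.
\end{theorem}
\begin{proof}
Write $\sigma_i^2=\lambda_i(H)/\nu$. Since $p_{k+1}\le k$, we have $\sigma_i\le k$ for $i>k$. For these indices $p_i=\min\{\sigma_i,\sigma_i^2\}$ and $\sigma_i^2\le kp_i$. Thus $\lambda_{k+1}(H)\le k^2\nu$ and $\sum_{i>k}\lambda_i(H)\le k^2m\nu$. On the event of Proposition~\ref{prop:deflate}, $\|\widetilde H\|\le2C_0k^2\nu\le L$.

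By \eqref{eq:deflated}, the numbers $s_i=(\lambda_i(\widetilde H)/\nu)^{1/2}$ are then at most $\min\{n,\sigma_i\}$. Hence $\sum_i\min\{s_i,s_i^2\}\le kn+km\le2mn$. Proposition~\ref{prop:momentum} applies to $\tilde f$, and the claim follows from $f(\hat x)=\tilde f(x_{t_*})$ and $\tilde f\le f$. The algorithm makes $O(k\log m)$ sweeps, each of width $O(m\log m)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We run Algorithm~\ref{alg} from $x_0=0$ at level $\nu/1600$. Let $K'\le CK$ and $P'\le CP$ be the maximum and the sum of the profile of $\Lambda$ at that level. By leaving tangents unused, we may assume $q\le\lceil P'\rceil$.

Let $k$ be the least integer with $k\ge\max\{2,K'\}$ and $k\max\{k,q\}\ge P'$, and put $m=\max\{k,q\}$. By minimality, either $k\le2K'$, in which case $k^2\le8P'$ by \eqref{eq:KP}, or $km\le4P'$. In both cases $km/q\le C(K+P/q)$ and $m\le CP$. Theorem~\ref{thm:alg} applies, and one run costs at most $C(K+P/q)\log^2(2P)$ sweeps.

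If $\mu\le\epsilon$, this run returns an $\epsilon$-solution with probability at least $0.87$.

If $\mu>\epsilon$, restart from the output, keeping $W$. When $W$ is good, each run gives
\[
\E f(\hat x)-f(x^*)\le\frac\mu{100}\|x_0-x^*\|^2,\qquad\text{hence}\qquad
\E\|\hat x-x^*\|^2\le\frac1{50}\|x_0-x^*\|^2 .
\]
After $O(\log(2\mu/\epsilon))$ runs the expected gap is at most $\epsilon\|x^*\|^2/100$. So the gap is at most $\epsilon\|x^*\|^2/10$ with overall probability at least $0.87$. This suffices if $\|x^*\|\le2$. It also suffices if $\|x^*\|>2$, since then every point of the unit ball has gap at least $\mu\|x^*\|^2/8$.
\end{proof}

\begin{remark}
The bounds $\Lambda$ need not be known. Run the procedure for $k=2,4,8,\dots$ with $m=\max\{k,q\}$, and keep the point of least objective value. The costs grow geometrically. This one algorithm therefore holds an $\epsilon$-solution, with probability at least $2/3$, within the budget of Theorem~\ref{thm:main} for every valid $\Lambda$, with $\log(2P)$ replaced by $\log(2P+q)$.
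\end{remark}

\subsection{The lower bound}
We use two families of instances. The first accounts for the bounded entries of the profile.

\begin{lemma}\label{lem:linear}
In the setting of Theorem~\ref{thm:main}, let $w_i=\min\{1,\sigma_i^2\}$ and $P_0=\sum_iw_i$. Then $N_q(\epsilon)\ge1$ and $(q+1)N_q(\epsilon)\ge P_0/100$.
\end{lemma}
\begin{proof}
Let $H=\nu\diag(w_i)$, whose entries $\min\{\nu,\Lambda_i\}$ lie in $[\mu,\Lambda_i]$. Take $f(x)=\frac12x^\top Hx-4\nu u^\top x$. For $u=\pm e_1$, an $\epsilon$-solution must have $f<0$, and no point does so for both signs. Hence $N_q(\epsilon)\ge1$, and we may assume $P_0\ge100$.

Now take $u_i=\sqrt{w_i/P_0}\,\gamma_i$ with $\gamma$ standard Gaussian. The variable $\|u\|^2$ has mean $1$ and variance at most $2/P_0$, so $\|u\|\ge1/2$ with probability at least $0.96$. In that case $f(u/\|u\|)\le-3\nu/2$. A successful algorithm thus achieves $f(\hat x)\le-\nu/2$ with probability at least $0.6$.

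Its $M=(q+1)N_q(\epsilon)$ answers are adaptively chosen affine functionals of $\gamma$. Put $y_i=\sqrt{w_i}\,\hat x_i$. Let $X$ be the squared norm of the projection of $\gamma$ onto the span of $y$ and the $M$ measured directions. Successive orthogonalization writes $X$ as a sum of at most $M+1$ squares of conditionally standard normal variables, so $\E X\le M+1$. Also,
\[
f(\hat x)\ge\tfrac\nu2\|y\|^2-4\nu\|y\|\sqrt{X/P_0}\ge-8\nu X/P_0 .
\]
Therefore $M+1\ge0.6P_0/16$, which gives the claim.
\end{proof}

The second family has nearly singular diagonal blocks. Solving a system with such a matrix takes a number of measurements proportional to the number of its entries.

\begin{lemma}\label{lem:blocks}
There are absolute constants $m_0\ge1$ and $\delta\in(0,1)$ with the following property. Let $m_1,\dots,m_J\ge m_0$. For $B=\bigoplus_jB_j$ with symmetric blocks $0\preceq B_j\preceq I_{m_j}$, put
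\[
R=\bigoplus_jR_j,\qquad R_j=(I+m_j^2B_j)^{-1}.
\]
Consider a randomized solver that is given $b$, evaluates at most $M$ adaptively chosen linear functionals of $B$, and returns $\hat x$. If $\|\hat x-Rb\|\le\delta$ with probability at least $2/3$ whenever $\|Rb\|\le1$, then $M\ge c\sum_jm_j^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:blocks}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\Gamma=2/\delta$ and $N=N_q(\epsilon)$. Set $\sigma_0=\infty$, and $\sigma_i=0$ for $i>d$. Starting from $d_0=0$, let $m_j$ be the largest integer $m\ge0$ with $\Gamma m\le\sigma_{d_{j-1}+m}$, and put $d_j=d_{j-1}+m_j$. The $m_j$ are nonincreasing, $d_j\le d$, and maximality gives
\[
\sigma_i<\Gamma(m_j+1)\qquad\text{for }i>d_j .
\]
Let $J$ be the number of $j$ with $m_j\ge m_0$. We bound the profile on three ranges. For $i\le d_1$ we have $p_i\le m_1$. For $d_j<i\le d_{j+1}$ with $1\le j\le J$ we have $p_i\le2\Gamma m_j$. For $i>d_{J+1}$, and for all $i$ if $J=0$, we have $p_i\le\Gamma m_0w_i$. Hence
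\begin{equation}\label{eq:packing}
P\le(2\Gamma+1)\sum_{j\le J}m_j^2+\Gamma m_0P_0,\qquad K\le\Gamma(m_1+1).
\end{equation}
If $J=0$, Lemma~\ref{lem:linear} finishes the proof.

Otherwise split $x=(x',x'')$ with $x'\in\R^{d_J}$, and define
\[
f(x)=\frac{2\nu}{\delta^2}\Big(\frac12x'^\top R^{-1}x'-b^\top x'\Big)+\frac\mu2\|x''\|^2 .
\]
The $j$th block of the Hessian has eigenvalues between $\nu\ge\mu$ and $\Gamma^2m_j^2\nu\le\Lambda_{d_j}$. So $\mu I\preceq H\preceq\diag(\Lambda_i)$, and $f\in\mathcal Q(\Lambda,\mu)$. If $\|Rb\|\le1$, every $\epsilon$-solution satisfies $\|\hat x'-Rb\|\le\delta$.

A sweep of width $q$ is determined by $q+1$ linear functionals of $B$. Lemma~\ref{lem:blocks} therefore gives $(q+1)N\ge c\sum_{j\le J}m_j^2$. Together with Lemma~\ref{lem:linear} and \eqref{eq:packing}, this yields $N\ge cP/q$.

Finally, repeat the construction with the first block alone. A sweep of any width is then determined by the $m_1$ entries of $B_1x'$. Hence $m_1N\ge cm_1^2$, and $N\ge cK$ by \eqref{eq:packing}.
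\end{proof}

\begin{remark}
The proof exhibits the information count that is valid for every spectrum. The hard instances contain about $P$ unknown numbers, arranged in square blocks of size up to about $K$. A tangent reads one number. A gradient reads one column of every block, which helps little once the small blocks are exhausted.
\end{remark}

\subsection{Beyond quadratic functions}
Nesting the forward mode once gives $V^\top\nabla^2f(x)s$ at constant overhead, still without a tape \cite{GW}. Such nested sweeps are sweeps for the Taylor model of $f$ at $x$. The upper bound therefore extends to objectives whose Hessians are stable in the sense of \cite{KSJ}, as happens near any nondegenerate minimizer.

\begin{corollary}
Let $f$ be convex and $C^2$, and let $\mathcal S=\{x:f(x)\le f(x_0)\}$. Suppose that for all $x,y\in\mathcal S$,
\[
0<\mu\le\lambda_i(\nabla^2f(x))\le\Lambda_i,\qquad \nabla^2f(x)\preceq\chi\nabla^2f(y).
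\]
Take the profile at level $\mu$, and let $0<\epsilon\le1/2$. Then $C\chi^2(K+P/q)\log^2(2P)\log(1/\epsilon)$ nested sweeps of width $q$ reduce the expected optimality gap by the factor $\epsilon$.
\end{corollary}
\begin{proof}
At $x\in\mathcal S$, let $\phi(s)=\nabla f(x)^\top s+\frac12s^\top\nabla^2f(x)s$, with minimizer $s^*$. By Theorem~\ref{thm:alg} at level $\mu/64$, one run returns, with probability at least $0.87$, a step with
\[
\phi(s)\le\phi(s^*)+\tfrac\mu4\|s^*\|^2\le\tfrac12\phi(s^*).
\]
Move to $x+s/\chi$ if $\phi(s)<0$, and stay otherwise. For $0\le\tau\le1/\chi$, Taylor's formula gives $f(x+\tau s)\le f(x)+\tau\phi(s)$ as long as the segment lies in $\mathcal S$, so by continuity it does lie there. Likewise $\min f\ge f(x)+\chi\phi(s^*)$. Each run thus multiplies the expected gap by at most $1-1/(3\chi^2)$.
\end{proof}

\section{Examples}\label{sec:examples}
Table~\ref{tab} evaluates the profile for typical spectra. The column $P/K$ is the number of tangents that replaces a gradient. Since a sweep of width $q$ costs $O(q)$ evaluations, it is also the factor in running time that is paid for dispensing with the tape, up to logarithms.

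\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
eigenvalue bounds & reverse mode, $K$ & one tangent, $P$ & $P/K$\\ \hline
all equal to $\kappa\mu$ & $\min\{d,\sqrt\kappa\}$ & $d\min\{d,\sqrt\kappa\}$ & $d$\\
$k$ unbounded, the rest $2\mu$ & $k$ & $d+k^2$ & $d/k+k$\\ \hline
$i^{-2a}$, $\frac12<a<1$ & $\epsilon^{-1/(2a+2)}$ & $\epsilon^{-1/(2a)}$ & $\epsilon^{-1/(2a(a+1))}$\\
$i^{-2a}$, $a>1$ & $\epsilon^{-1/(2a+2)}$ & $\epsilon^{-1/(a+1)}$ & $\epsilon^{-1/(2a+2)}$\\
$e^{-i}$ & $\log(1/\epsilon)$ & $\log^2(1/\epsilon)$ & $\log(1/\epsilon)$
\end{tabular}
\caption{Orders of $K$, $P$, and $P/K$. In the first two rows $\epsilon\le\mu$. In the others $\mu=0$, $\epsilon$ is small, $d$ is large, and constants may depend on $a$.}\label{tab}
\end{table}

\textbf{Strongly convex problems.}
The first row confirms the factor $d$ of \cite{SS} when only the condition number is known. In general, $\epsilon\le\mu$ forces $P\ge d$, and \eqref{eq:KP} gives
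\[
\sqrt{d/2}\le P/K\le d .
\]
The second row attains the lower end, up to a constant, at $k\approx\sqrt d$.

\textbf{Ill-posed problems.}
The last three rows describe least squares problems whose singular values decay like $i^{-a}$ or exponentially. Refining the discretization of the unknown does not increase the penalty. In the last two rows $P$ is of order $K^2$, so a single tangent needs the square of the number of CG iterations. For $a>1$ this is asymptotically less than the $\epsilon^{-1/2}$ iterations that accelerated gradient descent guarantees with exact gradients.

\section{Summary}
We have determined, up to logarithmic factors, the number of forward sweeps needed to minimize a convex quadratic, for every sweep width and all eigenvalue bounds. The price of avoiding the reverse mode is the ratio of the sum of the spectral profile to its maximum. The parameter dimension is only the largest value this ratio can take.

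The result has limits. It is a worst case over the class, and an individual Hessian with tightly clustered eigenvalues can be easier. The lower bound concerns derivatives of the scalar objective, and does not cover codes that expose the tangent of an entire residual vector. The analysis assumes exact arithmetic, and we have neither optimized the constants nor tested the method numerically. Whether the logarithmic factors in Theorem~\ref{thm:main} are needed is left open.

\appendix

\section{Proof of Proposition~\ref{prop:deflate}}\label{app:deflate}
We use two facts about a standard Gaussian matrix $Z$ with $l$ columns \cite[Propositions 10.1 and 10.2]{HMT}. For any fixed $S$, we have $\E\|SZ\|\le\sqrt l\,\|S\|+\|S\|_F$. If $Z$ has $k\ge2$ rows and $l\ge2k$, then $\E\|Z^\dagger\|\le e\sqrt l/(l-k)\le2e/\sqrt l$.

After padding $H$ with zeros, we may assume $d>k$. Let $\theta=\lambda_{k+1}(H)+m^{-1}\sum_{i>k}\lambda_i(H)$. In an eigenbasis of $H$, write $H^{1/2}=\diag(S_1,S_2)$ with $S_1$ of size $k$, and split the rows of $V$ into $V_1$ and $V_2$ accordingly. Let $Y=H^{1/2}V$ have singular values $\tau_1\ge\tau_2\ge\cdots$. Then $\tau_{k+1}\le\|S_2V_2\|$.

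In a basis of right singular vectors of $Y$, split $\Omega$ into its first $k$ rows $\Omega_1$ and the rest $\Omega_2$. Given $V$, these are independent standard Gaussian matrices. By the two facts and Markov's inequality, with probability at least $0.97$,
\[
\|V_1^\dagger\|\le C,\qquad \|S_2V_2\|\le C\sqrt\theta,\qquad \|\Omega_1^\dagger\|\,\|\Omega_2\|\le C\sqrt m .
\]
Both $V_1$ and $\Omega_1$ have full row rank almost surely.

Let $u$ be a unit vector with $\Pi u=0$. Since $H^{1/2}W=Y(Y^\top Y)^j\Omega$, the vector $v=(Y^\top Y)^jY^\top u$ satisfies $\Omega_1^\top v_1+\Omega_2^\top v_2=0$, where $v=(v_1,v_2)$ is split like $\Omega$. As $\|v_2\|\le\tau_{k+1}^{2j+1}$, we get $\|v\|\le(1+C\sqrt m)\tau_{k+1}^{2j+1}$. Jensen's inequality for the spectral measure of $YY^\top$ at $u$, and the choice of $j$, give
\[
\|Y^\top u\|\le\|v\|^{1/(2j+1)}\le C\tau_{k+1}\le C\sqrt\theta .
\]
Now split $u=(u_1,u_2)$ like $H$. Then
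\[
\|S_1u_1\|\le\|V_1^\dagger\|\,\|V_1^\top S_1u_1\|\le C\big(\|Y^\top u\|+\|S_2V_2\|\big)\le C\sqrt\theta,
\]
and $\|S_2u_2\|\le\sqrt\theta$. Hence $\|\widetilde H\|=\|H^{1/2}(I-\Pi)\|^2\le C\theta$. \qed

\section{Proof of Proposition~\ref{prop:momentum}}\label{app:momentum}
We first bound the response of a single eigenmode. Note that $3/2\le\beta<2$ and $n^{-\beta}=e^2n^{-2}$.

\begin{lemma}\label{lem:filter}
For $0\le\lambda\le1$, let $\Delta_\lambda(w)=(1-w)^\beta+\lambda w$, and define $h_t(\lambda)$ by $\sum_{t\ge1}h_t(\lambda)\zeta^t=\rho\zeta/\Delta_\lambda(\rho\zeta)$. Then $\Delta_\lambda$ has no zero in the open unit disk, and
\[
S(\lambda):=\sum_{t\ge1}\rho^{-t}h_t(\lambda)^2\le C(\lambda+n^{-2})^{-3/2}\log n .
\]
\end{lemma}
\begin{proof}
For $0\le\omega\le\pi$, put $u=2\sin(\omega/2)$. From $1-e^{i\omega}=ue^{i(\omega-\pi)/2}$ we obtain
\begin{equation}\label{eq:circle}
|\Delta_\lambda(e^{\pm i\omega})|^2=(u^\beta-\lambda)^2+4\lambda u^\beta\sin^2\frac{(2-\beta)(\pi-\omega)}4 .
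\end{equation}
If $\lambda>0$, this is positive for every exponent $\beta\in[1,2)$. By the argument principle, the number of zeros in the disk is then independent of the exponent. For $\beta=1$ the function is $1-(1-\lambda)w$, which has none. The case $\lambda=0$ is immediate.

By Parseval's identity, $S(\lambda)$ is the mean of $|w/\Delta_\lambda(w)|^2$ over the circle $w=(1-1/n)e^{i\omega}$, $|\omega|\le\pi$.

Suppose $\lambda\le n^{-\beta}/2$. On that circle $|1-w|\ge1/n$, so $|\Delta_\lambda(w)|\ge\frac12|1-w|^\beta\ge c(n^{-2}+\omega^2)^{\beta/2}$. Hence $S(\lambda)\le Cn^{2\beta-1}\le Cn^3$, as required.

Suppose $\lambda>n^{-\beta}/2$, so that $\lambda\ge n^{-2}$. The mean increases with the radius, so we may bound it on the unit circle. For $\omega\ge\pi/2$ we have $u^\beta\ge2^{3/4}$, and \eqref{eq:circle} is at least $c$. For $\omega\le\pi/2$ it is at least $(u^\beta-\lambda)^2+\lambda u^\beta/\log^2n$, and $d\omega\le\sqrt2\,du$. Substituting $u=\lambda^{1/\beta}v$ gives
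\[
S(\lambda)\le C+C\lambda^{1/\beta-2}\int_0^\infty\frac{dv}{(v^\beta-1)^2+v^\beta/\log^2n}.
\]
Since $|v^\beta-1|\ge|v-1|$, and $v^\beta\ge1/4$ for $v\ge1/2$, the integral is at most $2+2\pi\log n$. Finally, $\lambda^{1/\beta}\le\lambda^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:momentum}]
We may assume $L=1$ and $x_0=0$. Write $\nabla\phi(x)=Gx-b$ and $\lambda_i=\lambda_i(G)$. In this proof $C$ does not depend on $C_1$.

The errors $\xi_s=g_s-\nabla\phi(x_s)$ are martingale differences. Since $\E\langle z,u\rangle^4\le3\|u\|^4$, the Cauchy--Schwarz inequality gives, for every fixed $u$,
\[
\E\langle u,\xi_s\rangle^2\le\frac3Q\|u\|^2\gamma_s,\qquad \gamma_s:=\E\|\nabla\phi(x_s)\|^2 .
\]
Solving \eqref{eq:iter} by generating functions in each eigendirection yields
\begin{equation}\label{eq:solution}
x_t=\bar x_t-\sum_{s<t}h_{t-s}(G)\xi_s,\qquad \bar x_t=\E x_t=\sum_{s=1}^th_s(G)b .
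\end{equation}

\textbf{The mean.}
We have $\sum_sh_s(\lambda)=\rho/\Delta_\lambda(\rho)=1/(\lambda+\nu_0)$, where $\nu_0=(1-\rho)^\beta/\rho$. From $1/n\le1-\rho\le2/n$ we get $n^{-2}\le\nu_0\le32n^{-2}$. Let $y=(G+\nu_0I)^{-1}b$, the minimizer of $\phi+\frac{\nu_0}2\|\cdot\|^2$. By Cauchy--Schwarz, $(\sum_{s>t}h_s(\lambda))^2\le n\rho^tS(\lambda)$. By Lemma~\ref{lem:filter}, $(\lambda+\nu_0)^2S(\lambda)\le C\log n$. Therefore
\begin{equation}\label{eq:mean}
\|\bar x_t-y\|^2\le Cn^2\rho^t\|y\|^2 .
\end{equation}
Since $\nabla\phi(y)=-\nu_0y$, it follows that
\[
\|\nabla\phi(\bar x_t)\|^2\le C_3\psi_t,\qquad \psi_t:=(n^{-4}+n^2\rho^t)\|y\|^2,
\]
with $C_3$ independent of $C_1$.

\textbf{The variance.}
We show by induction that $\gamma_t\le2C_3\psi_t$. Suppose this holds for all $s<t$. As $\psi_s\le\rho^{-(t-s)}\psi_t$, \eqref{eq:solution} gives
\begin{equation}\label{eq:var}
\Var\langle u,x_t\rangle\le\frac3Q\sum_{s<t}\|h_{t-s}(G)u\|^2\gamma_s\le\frac{6C_3}Q\,\psi_t\,u^\top S(G)u .
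\end{equation}
Let $v_{t,i}$ be the variance of $x_t$ along the $i$th eigenvector. By Lemma~\ref{lem:filter} and the hypothesis,
\[
\sum_i\lambda_i(\lambda_i+n^{-2})S(\lambda_i)\le\frac{C\log n}n\sum_i\frac{s_i^2}{\sqrt{1+s_i^2}}\le Cm\log n .
\]
Hence
\begin{equation}\label{eq:loop}
\sum_i\lambda_i(\lambda_i+n^{-2})v_{t,i}\le\frac C{C_1}\psi_t .
\end{equation}
Since $\gamma_t=\|\nabla\phi(\bar x_t)\|^2+\sum_i\lambda_i^2v_{t,i}$, the induction closes when $C_1$ is large.

\textbf{Conclusion.}
At $t=\lceil C_1n\log n\rceil$ we have $\rho^t\le n^{-2C_1}$, so $\psi_t\le2n^{-4}\|y\|^2$ for $C_1\ge3$. Then \eqref{eq:mean}, \eqref{eq:var}, and \eqref{eq:loop} give, respectively,
\[
\|\bar x_t-y\|^2\le Cn^{2-2C_1}\|y\|^2,\qquad
\Var\langle y,x_t\rangle\le\frac C{C_1}\|y\|^4,\qquad
\sum_i\lambda_iv_{t,i}\le\frac C{C_1}\nu_0\|y\|^2 .
\]
Insert these in the identity
\[
\phi(x_t)-\phi(y)=-\nu_0\langle y,x_t-y\rangle+\tfrac12(x_t-y)^\top G(x_t-y).
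\]
For $C_1$ large, we obtain $\E|\phi(x_t)-\phi(y)|\le\nu_0\|y\|^2/20$. So $\phi(x_t)\le\phi(y)+\frac{\nu_0}2\|y\|^2$ in expectation and, by Markov's inequality, with probability at least $0.9$. The right side is the minimum of $\phi+\frac{\nu_0}2\|\cdot\|^2$, and $\nu_0/2\le16n^{-2}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}
Draw $B$ from the density
\[
\pi(B)\propto\prod_j\det(B_j)^2\det(I-B_j)^2\qquad\text{on }\{0\preceq B\preceq I\}.
\]
Extended by zero, $\pi$ is $C^1$ with compact support on the space of symmetric block diagonal matrices. That space has dimension at least $\Sigma/2$, where $\Sigma=\sum_jm_j^2$. The matrices $B$ and $I-B$ have the same law.

\begin{lemma}\label{lem:beta}
Let $\alpha_1\le\dots\le\alpha_m$ be the eigenvalues of a block of size $m$. For $1\le r<m$,
\[
\E\Big(\sum_i\alpha_i^{-1}\Big)^2\le Cm^4,\qquad \E\sum_{i>r}\alpha_i^{-1}\le Cm^2/r .
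\]
\end{lemma}
\begin{proof}
The block has a matrix beta distribution. So the $\alpha_i^{-1}$ are distributed as the eigenvalues of $I+X^{-1}Y$, where $X$ and $Y$ are independent standard $m\times m$ Wishart matrices with $m+5$ degrees of freedom \cite[Theorem 3.3.1]{Muir}.

For $0\le r<m$, let $X_r$ and $Y_r$ be their leading principal submatrices of size $m-r$. Interlacing for the pencil $(Y,X)$ gives $\sum_{i>r}\alpha_i^{-1}\le m-r+\tr(X_r^{-1}Y_r)$. The trace is a sum of $m+5$ terms $g^\top X_r^{-1}g$ with $g$ standard Gaussian. Each is distributed as a ratio $\chi^2_{m-r}/\chi^2_{r+6}$ of independent variables \cite[Theorem 3.2.12]{Muir}. This ratio has mean $(m-r)/(r+4)$, and for $r=0$ it has second moment $m(m+2)/8$. Both bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
We will choose integers $r$ and $T$, then $\delta$, and then $m_0>r$. The constants $C$ below do not depend on these choices.

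\textbf{Step 1: repeated solves.}
Let $\omega_j=m_j/\sqrt\Sigma$. Draw independent standard Gaussian vectors $g_{l,j}\in\R^{m_j}$, and put $b_l=\sqrt\delta\bigoplus_j\omega_jg_{l,j}$ for $l=1,\dots,T$. Run the solver $T$ times independently on each $b_l$. Do the same with $I-B$ in place of $B$. For each of the $2T^2$ outputs $\hat x$ and each $j$, also measure the vector $B_j\hat x_j$, where $\hat x_j$ is the $j$th block of $\hat x$. In all, we evaluate at most
\[
M'=2T^2\Big(M+\sum_jm_j\Big)
\]
linear functionals of $B$. Let $\Pi_j$ be the orthogonal projector onto the span of the $j$th blocks of all the outputs.

\textbf{Step 2: the unmeasured dimensions.}
Condition on the $g_{l,j}$, on the randomness of the solver, and on all answers. The answers confine $B$ to an affine space $\mathcal A$ of dimension at least $\Sigma/2-M'$. The conditional law of $B$ has density proportional to $\pi$ on $\mathcal A$. This follows by induction from Fubini's theorem, since each functional is fixed once the earlier answers are known.

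Let $\bar B\in\mathcal A$ be the conditional mean. The divergence of the vector field $\pi(B)(B-\bar B)$ on $\mathcal A$ integrates to zero. So $\dim\mathcal A$ is the conditional expectation of
\[
-\langle\nabla\log\pi(B),B-\bar B\rangle=2\sum_j\big\langle(I-B_j)^{-1}-B_j^{-1},\,B_j-\bar B_j\big\rangle .
\]
The symmetric matrix $B_j-\bar B_j$ has norm at most one. It vanishes on the range of $\Pi_j$, where $B_j$ was measured. Thus it lies between $-(I-\Pi_j)$ and $I-\Pi_j$, and
\begin{equation}\label{eq:dimension}
\frac\Sigma2-M'\le2\sum_j\E\tr\big[(I-\Pi_j)B_j^{-1}\big]+2\sum_j\E\tr\big[(I-\Pi_j)(I-B_j)^{-1}\big].
\end{equation}

\textbf{Step 3: the outputs locate the extreme eigenvectors.}
We bound the first sum in \eqref{eq:dimension}. The second is bounded in the same way, using the runs on $I-B$.

Since $\|R_j\|_F\le m_j^{-2}\tr B_j^{-1}$, Lemma~\ref{lem:beta} gives $\E\|R_j\|_F^2\le C$, and so $\E\|Rb_l\|^2\le C\delta$. Let $\mathcal G$ be the event that, for every $l$, some run on $(B,b_l)$ returns a point within $\delta$ of $Rb_l$. Then
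\[
\mathbb P(\mathcal G^c)\le T(C\delta+3^{-T}).
\]
On $\mathcal G$, write the first such point as $Rb_l+\sqrt\delta\,u_l$. Off $\mathcal G$, put $u_l=0$. Then $\|u_l\|^2\le\delta$. So the numbers $\eta_j^2=T^{-1}\sum_l\E\|u_{l,j}\|^2$ satisfy $\sum_j\eta_j^2\le\delta$.

Let $(\alpha,v)$ be the $i$th eigenpair of $B_j$, with $\|v\|=1$, and put $\varsigma_l=\sqrt{\pi/2}\,\operatorname{sign}\langle g_{l,j},v\rangle$, where $\pi$ now denotes the usual constant. Then $\E[\varsigma_lg_{l,j}\mid B]=v$. On $\mathcal G$, the vector
\[
\hat v=\frac1T\sum_l\varsigma_l\big(R_jg_{l,j}+u_{l,j}/\omega_j\big)
\]
lies in the range of $\Pi_j$. Given $B$, the terms $\varsigma_lR_jg_{l,j}$ are independent with mean $R_jv$. Hence
\[
\big(\E\|\hat v-R_jv\|^2\big)^{1/2}\le C\big(T^{-1/2}+\eta_j/\omega_j\big).
\]
Since $R_jv=v/(1+m_j^2\alpha)$, on $\mathcal G$ we have
\[
\alpha^{-1}\|(I-\Pi_j)v\|^2\le\alpha^{-1}\|(I-\Pi_j)v\|\le(\alpha^{-1}+m_j^2)\,\|\hat v-R_jv\| .
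\]
By Cauchy--Schwarz and Lemma~\ref{lem:beta}, the right side has mean at most $Cm_j^2(T^{-1/2}+\eta_j/\omega_j)$.

We use this estimate for the $r$ smallest eigenvalues of each block, and the second bound of Lemma~\ref{lem:beta} for the others. Off $\mathcal G$ we use its first bound with Cauchy--Schwarz. As $\sum_jm_j^2\eta_j/\omega_j=\sqrt\Sigma\sum_jm_j\eta_j\le\Sigma\sqrt\delta$, we obtain
\[
\sum_j\E\tr\big[(I-\Pi_j)B_j^{-1}\big]\le C\Sigma\Big(\frac1r+\frac r{\sqrt T}+r\sqrt\delta+\sqrt{T(\delta+3^{-T})}\Big).
\]
Choose $r$ large, then $T$ large, then $\delta$ small, so that this is at most $\Sigma/16$. Then \eqref{eq:dimension} gives $M'\ge\Sigma/4$. With $m_0=\max\{r+1,16T^2\}$ we have $2T^2\sum_jm_j\le\Sigma/8$. Therefore $M\ge\Sigma/(16T^2)$.
\end{proof}

\end{document}
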